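# What Parallel Function Evaluations Can Buy: A Lifting Theorem for Randomized Zeroth-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zeroth-order method can reduce its number of iterations by evaluating the objective at many points in parallel. In dimension $n$, finite differences turn $O(n^p)$ evaluations into all derivatives up to order $p$. This paper proves a general converse. On smooth function classes in high dimension, every lower bound given by a zero-chain of order $p$ holds for all randomized methods that use $o(n^{p+1})$ exact evaluations per iteration. The chain need not be quadratic or robust, and the loss in the smoothness constants is arbitrarily small. For convex problems with $n\ll q\ll n^2$ evaluations per iteration, we identify the limiting minimax error exactly and show that it does not depend on $q$. For sufficiently smooth strongly convex problems with $n^a$ evaluations per iteration, $a\ge2$, the best dimension-free order of convergence is $\lfloor a\rfloor$. In particular, no sketching scheme with a subquadratic budget retains the quadratic convergence of Newton's method.

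**Keywords:** Zeroth-order optimization, sketching techniques, Newton-type methods, parallel complexity, lower bounds.

## 1. Introduction

In simulation-based design, hyper-parameter tuning and black-box attacks, the optimizer sees only function values. When these can be computed in parallel, the run-time is governed by the number of iterations. Random gradient estimators use two values per iteration [2], a finite-difference gradient uses $n+1$, and a finite-difference Newton step uses about $n^2/2$.

Berglund, Khirirat and Wang [1] proposed the zeroth-order randomized subspace Newton (ZO-RSN) method to fill the range between these budgets. It spends about $m^2/2$ values on a Newton step in an $m$-dimensional random subspace. Their best iteration bound assumes that the sketches are eigenvectors of the Hessian, which the method would first have to find. This raises the question of how far a given budget per iteration can reduce the number of iterations when all information is paid for. Recent lower bounds for exact function values [3, 4, 5] count total evaluations, which is a different measure.

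The standard tool for iteration lower bounds is the zero-chain, a function whose derivatives reveal one new direction at a time [6, 7, 8, 9, 10]. It applies to deterministic methods and to methods that move only along revealed directions. A random sketch obeys neither restriction.

The usual remedy is to redesign the chain so that it is locally independent of the unrevealed coordinates [8, 11, 12, 13]; see [14] for recent bounds with full derivative information. Such a *robust* chain is equally hard for derivatives of every order. It therefore cannot distinguish gradient methods from Newton methods.

Other approaches cover particular problems. For quadratics, randomized matrix-vector algorithms can be reduced to Krylov methods [17, 18, 19]. Zhang *et al.* [20] give a dedicated construction for randomized first-order methods on nonconvex functions with Lipschitz Hessian. Closest to our proof are Simchowitz, El Alaoui and Recht [15], who hide a planted eigenvector under a Gaussian matrix and bound the growth of information about it. Kacham and Woodruff [16] carried that idea over to rounds of general linear measurements of a matrix.

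In this paper, we use their idea to lift arbitrary nonlinear chains of arbitrary order. We approximate the chain by a polynomial with a special monomial structure, and then add a small Gaussian polynomial. The resulting theorem removes the restriction to deterministic methods from chain lower bounds, and its budget exponent $p+1$ is sharp. For convex problems and $p=1$, we also prove that chains give the exact limiting minimax error. To our knowledge, no general transfer of this kind was known, even for methods that compute one gradient per iteration.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. We set $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and $t_+=\max\{t,0\}$. The orthogonal projection onto $Y$ is $\Pi_Y$. For a multi-index $\alpha$, the symbols $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$ have their usual meaning. Conditional mutual information is $I(\cdot\,;\cdot\mid\cdot)$, and $f^*=\inf f$.

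## 2. Problem Formulation

We consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x).$$
Fix an integer $r\ge1$, positive constants $L=(L_1,\dots,L_r)$, and $\mu\in[-L_1,L_1)$.

**Assumption 1.** The derivative $\nabla^jf$ is $L_j$-Lipschitz continuous for $1\le j\le r$, and $f-\frac\mu2\|\cdot\|^2$ is convex.

We denote this class by $\mathcal F_n(\mu,L)$. The setting of [1] corresponds to $r=2$ and $\mu>0$. The choice $\mu=-L_1$ imposes no convexity.

A *measurement* is the exact value of a linear functional of $f$. Examples are a function value, a directional derivative and an entry of a sketched Hessian. A gradient amounts to $n$ measurements, and all derivatives up to order $p$ at one point amount to $\binom{n+p}{p}$.

A *$(K,q,b)$-method* runs $K$ iterations, each consisting of at most $q$ simultaneous measurements, and returns a point $\hat z$. Before the first iteration and after each iteration, it may also make $b$ measurements one at a time, for instance for a line search. Each choice is an arbitrary measurable function of the earlier answers and a random seed. Query locations and computation are unrestricted. For example, ZO-RSN with random coordinate sketches has $q=\binom{m+2}{2}$ and $b=0$.

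We say that $q=q(n)$ and $b=b(n)$ form a *budget of order $p$* if
$$q=o(n^{p+1})\qquad\text{and}\qquad b=o(n/\log n).$$
For $\mu\ge0$ and $R>0$, the minimax error is
$$\mathcal E_n(K,q,b)=\inf_{\text{methods}}\ \sup_f\ \mathbb E[f(\hat z)-f^*],$$
where $f$ ranges over the functions in $\mathcal F_n(\mu,L)$ that have a minimizer of norm at most $R$.

### 2.1. Chains

Fix subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_{K+1}=\mathbb R^d$. A function $\varphi\in C^p(\mathbb R^d)$ is a *chain of order $p$* if, for $0\le k<K$ and $1\le j\le p$,
$$\nabla^j\varphi(x)[v,\cdot,\dots,\cdot]=0\qquad\text{for all }x\in V_k,\ v\perp V_{k+1}.\tag{1}$$
With $V_k=\operatorname{span}(e_1,\dots,e_k)$, this is the zero-chain condition of [8]. For $p=0$ the condition is empty.

A method that starts at the origin and moves only along directions revealed by derivatives up to order $p$ stays in $V_K$ for $K$ steps. For $\mu\ge0$, the best lower bound obtainable in this way is
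$$\mathcal C_p(K)=\sup\Big\{\inf_{V_K}f-f^*\Big\}.$$
The supremum is over all $d$, all such subspaces, and all $f\in\mathcal F_d(\mu,L)$ that have a minimizer of norm at most $R$ and for which $f-\frac\nu2\|\cdot\|^2$ is a chain of order $p$ for some $\nu\in[\mu,L_1]$.

## 3. Lifted Chains

In this section, we build the hard functions. After a rotation, write $x=(x^1,\dots,x^{K+1})$, where the group $x^t$ holds the coordinates of $V_t\cap V_{t-1}^\perp$. Groups may be empty, and multi-indices are split in the same way.

The *level* of a monomial $x^\alpha$ is the largest $t$ with $\alpha^t\ne0$, and constants have level $0$. A monomial of level $t$ is *admissible* if
$$t\le1\qquad\text{or}\qquad|\alpha^{t-1}|+|\alpha^t|\ge p+1.\tag{2}$$
A polynomial is admissible if all its monomials are. The first lemma says that, after a slight smoothing, every chain is close to such a polynomial.

**Lemma 1.** *Let $\varphi$ be a chain of order $p$, and let $\bar R,\delta>0$. There are a smooth probability density $\zeta$ supported in the ball of radius $\delta$ and an admissible polynomial $P$ such that*
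$$\|\nabla^j(P-\varphi*\zeta)(x)\|\le\delta\qquad\text{for }\|x\|\le\bar R,\quad0\le j\le r+1.$$

Next we embed $P$ in dimension $n\ge4d$. Choose $d$ disjoint blocks of $N=\lfloor n/d\rfloor$ coordinates. Let $u_i$ be uniform on the unit sphere of the $i$th block, and put $U=[u_1,\dots,u_d]$, so that $U^TU=I$.

Let $D=\max\{1,\deg P\}$. For $0\le\ell\le D$, let $\Gamma_\ell\in(\mathbb R^n)^{\otimes\ell}$ have standard Gaussian entries. All these entries and all the $u_i$ are independent. Given $\xi>0$ and deterministic smooth functions $\psi,\chi$ on $\mathbb R^n$, define
$$F(z)=\psi(z)+\chi(z)\Big[P(U^Tz)+\frac{\xi}{\sqrt n}\sum_{\ell=0}^D\Gamma_\ell[z,\dots,z]\Big].\tag{3}$$
The bracket is a spiked tensor model in the sense of [21]. Its noise is small in operator norm, but it still limits what each iteration reveals.

**Lemma 2.** *Let $P$ be admissible. There is a constant $C$, independent of $n,q,b,\psi,\chi$, such that every $(K,q,b)$-method applied to (3) satisfies*
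$$\mathbb E\,\frac{\operatorname{dist}(U^T\hat z,V_K)^2}{\|\hat z\|^2}\le C\Big(\frac q{n^{p+1}}+\frac{(1+b)\log n}n\Big).\tag{4}$$
*The ratio is read as zero if $\hat z=0$.*

The mechanism is condition (2). In iteration $k$, every monomial of level above $k$ contains at least $p+1$ factors that are still essentially unknown. A batch of $o(n^{p+1})$ measurements captures a vanishing part of such a product.

## 4. Theoretical Results

We now state the lifting theorem. Here $L+\eta$ means $(L_1+\eta,\dots,L_r+\eta)$.

**Theorem 1.** *Let $p\ge0$, $f\in\mathcal F_d(\mu,L)$ and $\nu\in[\mu,L_1]$, and suppose that $\varphi=f-\frac\nu2\|\cdot\|^2$ is a chain of order $p$. For all $\eta,R_0>0$ there is a constant $C$ with the following property. For every $n\ge4d$ there are a function $\chi:\mathbb R^n\to[0,1]$, equal to $1$ for $\|z\|\le R_0$, and a random pair $(U,F)$ with $U^TU=I$, such that:*

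*(a) $F$ is infinitely differentiable and belongs to $\mathcal F_n(\mu,L+\eta)$.*

*(b) For all $z\in\mathbb R^n$,*
$$\big|F(z)-\tfrac\nu2\|z\|^2-\chi(z)\varphi(U^Tz)\big|\le\eta\langle z\rangle^2,$$
$$\big\|\nabla F(z)-\nu z-\chi(z)U\nabla\varphi(U^Tz)\big\|\le\eta\langle z\rangle.$$

*(c) Every $(K,q,b)$-method applied to $F$ satisfies (4).*

On the ball of radius $R_0$, the function $F$ is thus an arbitrarily accurate copy of $f(U^Tz)+\frac\nu2\|z-UU^Tz\|^2$. On this copy, a budget of order $p$ takes a randomized method no further than $V_K$. Such a budget allows $o(n)$ parallel calls to a derivative oracle of order $p$ in every iteration.

For convex problems the transfer loses nothing, and for $p=1$ it is exact.

**Theorem 2.** *Let $\mu\ge0$, and fix $K$ and $R$.*

*(a) For every $p\ge0$ and every budget of order $p$,*
$$\liminf_{n\to\infty}\mathcal E_n(K,q,b)\ge\mathcal C_p(K).$$

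*(b) For every $\delta>0$ there is a constant $B$ such that, in every dimension $n$, a deterministic $(K,Bn,B)$-method using only function values has error at most $\mathcal C_1(K)+\delta$.*

*Consequently, every budget of order $1$ with $q/n\to\infty$ and $b\to\infty$ satisfies*
$$\lim_{n\to\infty}\mathcal E_n(K,q,b)=\mathcal C_1(K).$$
*The supremum defining $\mathcal C_1(K)$ may be restricted to $d\le K+1$.*

For example, $n^{1.99}$ values per iteration, placed by any randomized rule, have the same limiting worst-case error as $n\log n$ values spent on ordinary finite differences. The next corollary describes the steps of this staircase for strongly convex problems.

**Corollary 4.1.** *Let $\mu>0$, $r\ge2$ and $\kappa=L_1/\mu$, and consider a budget of order $p$.*

*(a) If $p=0$, then $\mathcal E_n\to L_1R^2/2$, which is the worst-case error of the starting point.*

*(b) If $p=1$, $q/n\to\infty$ and $b\to\infty$, then*
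$$\frac{\mu R^2}2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}\le\lim_{n\to\infty}\mathcal E_n\le L_1R^2\Big(1-\frac1{\sqrt\kappa}\Big)^K.$$

*(c) If $p\ge2$ and $q\ge\binom{n+p}p$, put $s=\min\{p,r\}$. There are constants $c,C>0$, depending only on $\mu,L,p$, such that for all $K$ and all $R\le1$,*
$$(cR)^{2s^K}\le\liminf_{n\to\infty}\mathcal E_n\le\limsup_{n\to\infty}\mathcal E_n\le(CR)^{2s^K}.$$

The class studied in [1] therefore has three regimes. Below $n$ values per iteration, a bounded number of iterations gives no progress. Between $n$ and $n^2$ values, the accelerated gradient rate is optimal. From $\binom{n+2}2$ values on, the local order of convergence is two, and no polynomial budget raises it. In particular, Hessian sketches of size $m=o(n)$ cannot improve on the accelerated gradient rate, even when they are combined with full gradients.

For smoother functions, part (c) shows that the order jumps at every integer exponent from $2$ to $r$. Hence the exponent $p+1$ in (4) cannot be increased. Classical maximal-order theorems [22] concern deterministic stationary iterations with prescribed derivative information. Part (c) restricts only the number of measurements.

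The lifting theorem also applies to the search for stationary points.

**Corollary 4.2.** *Let $f\in\mathcal F_d(-L_1,L)$ be a chain of order $p$ with $f(0)-f^*\le\Delta$ and $\|\nabla f\|\ge\varepsilon>0$ on $V_K$. Suppose that $x^T\nabla f(x)$ is bounded from below. For each $\eta>0$ and all large $n$ there is a random function $F$ on $\mathbb R^n$, with Lipschitz constants $L+\eta$ and $F(0)-F^*\le\Delta+\eta$, such that $K$ iterations with a budget of order $p$ give*
$$\mathbb P\big(\|\nabla F(\hat z)\|\ge\varepsilon/3\big)\to1\qquad(n\to\infty),$$
*uniformly over all methods.*

As an example, fix $r$, $L$ and $\Delta$. For small $\varepsilon$, Carmon *et al.* [9] construct a chain of order $1$ in this class with initial gap at most $\Delta$, with $K=\Omega(\varepsilon^{-8/5})$, and with $\|\nabla f\|\ge\varepsilon$ on $V_K$. Up to scaling, it is a nonnegative convex quadratic plus $\sum_i\Upsilon(x_i)$, where $t\Upsilon'(t)\ge0$ outside $[0,1]$. Thus $x^T\nabla f(x)$ is bounded from below.

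Their bound was proved for deterministic and zero-respecting gradient methods. By Corollary 4.2, it holds for all randomized methods with $o(n^2)$ measurements per iteration, however many derivatives are Lipschitz. With full Hessians, $O(\varepsilon^{-3/2})$ iterations suffice [23]. Any longer chain that meets the hypotheses transfers in the same way.

## 5. Conclusions

We have shown that chain lower bounds of order $p$ hold for all randomized methods with $o(n^{p+1})$ measurements per iteration. For convex problems, this determines the limiting minimax error between the cost of a gradient and the cost of a Hessian. For strongly convex problems, it also determines the optimal order of convergence for larger polynomial budgets.

The results fix $K$ and let $n$ grow. The constant that our proof gives in (4) is at least exponential in $K$, so gains from sketching in moderate dimension or on structured problems are not excluded. Whether $\mathcal C_p(K)$ is the exact limiting error for $p\ge2$ remains open.

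## Appendix A. Proof of Lemma 1

For $2\le t\le K+1$, let $\mathcal B_t$ be the set of multi-indices $\beta$ supported on groups $t-1$ and $t$, with $\beta^t\ne0$ and $|\beta|\le p$. For a smooth function $h$, define
$$(\mathcal Dh)(x)=\sum_{t=2}^{K+1}\ \sum_{\beta\in\mathcal B_t}\frac{x^\beta}{\beta!}\,(\partial^\beta h)(\Pi_{V_{t-2}}x).$$
For $h=x^\alpha$, the term $(t,\beta)$ equals $x^\alpha$ if $\alpha$ agrees with $\beta$ on all groups from $t-1$ on, and it vanishes otherwise. Thus $\mathcal D$ fixes the inadmissible monomials and annihilates the admissible ones. In particular, $Q-\mathcal DQ$ is admissible for every polynomial $Q$.

All $C^j$ norms below are taken on the ball of radius $\bar R$. The operator $\mathcal D$ is bounded from $C^{r+1+p}$ to $C^{r+1}$.

We smooth the groups at different scales. Let $\zeta(y)=\prod_t\zeta_t(y^t)$, where $\zeta_t$ is a standard mollifier of radius $\sigma_t$ and
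$$\delta/\sqrt{K+1}\ge\sigma_1\ge\dots\ge\sigma_{K+1}>0.$$
Let $\beta\in\mathcal B_t$. By (1) with $k=t-2$, the continuous function $\partial^\beta\varphi$ vanishes on $V_{t-2}$. Let $\omega$ be its modulus of continuity on the ball of radius $\bar R+\delta$. For $x\in V_{t-2}$ with $\|x\|\le\bar R$, and for $\gamma$ supported on the first $t-2$ groups,
$$|\partial^\gamma\partial^\beta(\varphi*\zeta)(x)|=\Big|\int\partial^\gamma\zeta(y)\,\partial^\beta\varphi(x-y)\,dy\Big|\le\|\partial^\gamma\zeta\|_{L^1}\ \omega\big(\sqrt{K+1}\,\sigma_{t-1}\big).$$
The first factor depends only on $\sigma_1,\dots,\sigma_{t-2}$, and the second tends to zero with $\sigma_{t-1}$. Choosing $\sigma_1,\sigma_2,\dots$ in this order, we can therefore ensure that $\|\mathcal D(\varphi*\zeta)\|_{C^{r+1}}\le\delta/2$.

By the Weierstrass theorem, there are polynomials $Q$ arbitrarily close to $\varphi*\zeta$ in $C^{r+1+p}$. For $P=Q-\mathcal DQ$,
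$$P-\varphi*\zeta=(\mathrm{Id}-\mathcal D)(Q-\varphi*\zeta)-\mathcal D(\varphi*\zeta).$$
A sufficiently close $Q$ gives the claim. ∎

## Appendix B. Lemma 3

We need a bound on the part of a random product tensor that a subspace can capture. Give $\mathcal X=\bigoplus_{\ell=0}^D(\mathbb R^n)^{\otimes\ell}$ the Frobenius inner product. For $|\alpha|\le D$, put
$$u^{\otimes\alpha}=u_1^{\otimes\alpha_1}\otimes\dots\otimes u_d^{\otimes\alpha_d},$$
which is a unit vector of $\mathcal X$. Let $u_{\le k}$ denote the columns of $U$ in groups $1,\dots,k$, and let $u_{>k}$ denote the others.

**Lemma 3.** *Suppose that $\alpha$ has total degree at least $m\ge1$ in the groups above $k$. Let $T$ be any random variable, and let $Y\subseteq\mathcal X$ be a subspace of dimension at most $q$ determined by $T$. Then*
$$\mathbb E\|\Pi_Yu^{\otimes\alpha}\|_F^2\le C\Big(\frac q{n^m}+\frac{1+I(u_{>k};T\mid u_{\le k})}n\Big),$$
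*where $C$ depends only on $d$ and $D$.*

*Proof.* First fix $Y$ and $u_{\le k}$, and let $u_{>k}$ have its uniform law. Put $h=\|\Pi_Yu^{\otimes\alpha}\|_F$ and $\bar h=\mathbb Eh$. Write $u^{\otimes\alpha}=a\otimes w$, where $a$ is a fixed unit tensor and $w$ is the product of the $m'\ge m$ random factors. Split $w=w'+w''$, where $w'$ keeps the entries whose $m'$ indices are distinct.

By sign symmetry, two entries of $w'$ have zero expected product unless their index tuples are permutations of each other. In that case the expected product is at most $N^{-m'}$. Indeed, the $u_i$ are independent, and a uniform unit vector $v\in\mathbb R^N$ satisfies
$$\mathbb E[v_1^2\cdots v_j^2]=\frac1{N(N+2)\cdots(N+2j-2)}.$$
Bounding row sums, the second-moment operator of $a\otimes w'$ has norm at most $D!\,N^{-m}$. Hence $\mathbb E\|\Pi_Y(a\otimes w')\|_F^2\le D!\,q/N^m$.

For each of the at most $D^2/2$ pairs of positions, the entries with equal indices there have expected squared norm at most $N\,\mathbb Ev_1^4\le3/N$. Therefore
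$$\bar h^2\le\mathbb Eh^2\le2D!\,q/N^m+3D^2/N.\tag{5}$$

The function $h$ is $D$-Lipschitz on the product of the spheres, which has Ricci curvature $N-2\ge N/2$. On a compact connected manifold with Ricci curvature at least $\lambda>0$, a $D$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\lambda t^2/(2D^2)}$ [24]. Consequently,
$$X=N(h-\bar h)_+^2/(8D^2)$$
satisfies $\mathbb P(X>x)\le e^{-2x}$, and so $\mathbb Ee^X\le2$.

Now condition on $(T,u_{\le k})$, which fixes $Y$ and $\bar h$. Apply the entropy inequality
$$\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathbb E_{\mathbb P}e^X,$$
with $\mathbb Q$ the conditional law of $u_{>k}$ and $\mathbb P$ the uniform law. Since $u_{>k}$ and $u_{\le k}$ are independent, averaging gives
$$\mathbb EX\le I(u_{>k};T\mid u_{\le k})+\log2.$$
The lemma follows from $h^2\le2\bar h^2+16D^2X/N$, the bound (5), and $N\ge n/(2d)$. ∎

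## Appendix C. Proof of Lemma 2

Write $P=\sum_\alpha c_\alpha x^\alpha$ and $\Gamma=(\Gamma_0,\dots,\Gamma_D)$, and set
$$A=S+\frac\xi{\sqrt n}\,\Gamma,\qquad S=\sum_\alpha c_\alpha u^{\otimes\alpha},\qquad\|S\|_F\le S_0:=\sum_\alpha|c_\alpha|.$$
By (3), $F$ is a known affine function of $A$. A batch of $q$ measurements is therefore equivalent to observing $\Pi_YA$ for a subspace $Y\subseteq\mathcal X$ of dimension at most $q$. We may take $Y$ orthogonal to all subspaces measured earlier.

Each subspace is determined by the seed and the earlier answers. By induction, given $U$, the seed and these answers, the projection of $\Gamma$ onto the unmeasured complement is standard Gaussian. The next answer thus has conditional law
$$\mathcal N\big(\Pi_YS,\ (\xi^2/n)\,\mathrm{Id}_Y\big).\tag{6}$$

Let $T_k$ consist of the seed and all answers obtained before iteration $k+1$. Thus $T_K$ is the full record. Put
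$$I_k=I(u_{>k};T_k\mid u_{\le k}).$$
We bound $I_k$ by the chain rule. We also use the standard fact that $I(X;Z\mid T)$ is at most the expected KL divergence of the law of $Z$ given $(X,T)$ from any reference law that depends only on $T$. There are three contributions.

*The earlier record.* Conditioning on the columns of group $k$ gives
$$I(u_{>k};T_{k-1}\mid u_{\le k})\le I(u_{>k-1};T_{k-1}\mid u_{\le k-1})=I_{k-1}.$$

*Iteration $k$, where $1\le k\le K$.* Split $S=S'+S''$, where $S'$ contains the monomials of level at most $k$. Then $S'$ is determined by $u_{\le k}$. Use (6) with $S'$ in place of $S$ as the reference law. The information added by the iteration is at most
$$\frac n{2\xi^2}\,\mathbb E\|\Pi_YS''\|_F^2.$$
Every monomial in $S''$ has level $t\ge k+1\ge2$. By (2), it has degree at least $p+1$ in the groups above $k-1$. The subspace $Y$ is determined by $T_{k-1}$. Lemma 3, applied with $k-1$ and $m=p+1$ to each of these finitely many monomials, bounds the added information by
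$$C\,(q/n^p+1+I_{k-1}).$$

*Single measurements.* Here (6) is a one-dimensional Gaussian whose mean has absolute value at most $S_0$. With the reference law $\mathcal N(0,S_0^2+\xi^2/n)$, each such measurement adds at most $\frac12\log(1+nS_0^2/\xi^2)\le C\log n$.

Together these bounds give $I_0\le Cb\log n$ and
$$I_k\le(1+C)I_{k-1}+C\,(1+q/n^p+b\log n).$$
Hence $I_K\le C'(1+q/n^p+b\log n)$, with $C'$ independent of $n,q,b$.

Finally, $\operatorname{dist}(U^T\hat z,V_K)^2$ is the sum of $(u_i^T\hat z)^2$ over the indices $i$ in group $K+1$. For each such $i$, apply Lemma 3 with $k=K$, $\alpha=e_i$, $m=1$ and the subspace $Y=\operatorname{span}(\hat z)$ of dimension at most one. This gives
$$\mathbb E\big[(u_i^T\hat z)^2/\|\hat z\|^2\big]\le C(2+I_K)/n,$$
and (4) follows. ∎

## Appendix D. Proof of Theorem 1

All parameters below are chosen independently of $n$.

*Smoothing.* Let $\zeta$ be any smooth probability density supported in the ball of radius $\delta\le1$, and put $\tilde\varphi=\varphi*\zeta$. The function $\tilde\varphi+\frac\nu2\|\cdot\|^2$ differs from $f*\zeta$ by an affine function, so it belongs to $\mathcal F_d(\mu,L)$. There is a constant $C_0$, independent of $\zeta$ and $\delta$, such that
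$$\|\nabla^j\tilde\varphi(x)\|\le C_0\langle x\rangle^{(2-j)_+}\qquad(0\le j\le r+1),$$
$$|\tilde\varphi(x)-\varphi(x)|\le C_0\delta\langle x\rangle,\qquad\|\nabla\tilde\varphi(x)-\nabla\varphi(x)\|\le C_0\delta.\tag{7}$$
Choose $\tau\in(0,1]$ with $(2^{r+1}C_0+1)\tau\le\eta/4$.

*Cutoff.* Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(z)=\theta(\log\langle z\rangle/\Lambda)$. For $j\ge1$ we have $\|\nabla^j\log\langle z\rangle\|\le C_j\langle z\rangle^{-j}$ in every dimension. For large $\Lambda$, therefore, $\chi=1$ on the ball of radius $R_0$ and
$$\|\nabla^j\chi(z)\|\le\tau\langle z\rangle^{-j}\qquad(1\le j\le r+1).$$
Also, $\chi$ vanishes outside the ball of radius $\bar R=e^{2\Lambda}$. Write $\Phi(z)=\tilde\varphi(U^Tz)$. The Leibniz rule gives
$$\|\nabla^j(\chi\Phi)(z)-\chi(z)\nabla^j\Phi(z)\|\le2^{r+1}C_0\tau\langle z\rangle^{(2-j)_+}\qquad(0\le j\le r+1).\tag{8}$$

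*Polynomial and noise.* Choose $\delta\le\min\{2^{-r-2}\tau,\ \eta/(4C_0)\}$, and take $\zeta$ and $P$ from Lemma 1.

For $\ell\ge1$, take a $1/(2\ell)$-net of the unit sphere with at most $(1+4\ell)^n$ points. Then $\|\Gamma_\ell\|$ is at most twice the largest absolute value of $\Gamma_\ell$ on $\ell$-tuples from the net. Each of these values is standard Gaussian, so $\mathbb E\|\Gamma_\ell\|=O(\sqrt n)$. By Markov's inequality, for some constant $M$ the event
$$\Omega=\{\|\Gamma_\ell\|\le M\sqrt n\ \text{ for }0\le\ell\le D\}$$
has probability at least $1/2$. Choose $\xi>0$ so small that, on $\Omega$, the noise term in (3) and its first $r+1$ derivatives have norm at most $\delta$ on the ball of radius $\bar R$.

Define $F$ by (3) with $\psi(z)=\frac12(\nu+\frac\eta2)\|z\|^2$, and condition $(U,F)$ on $\Omega$. Conditioning at most doubles the expectation in (4), so Lemma 2 proves (c).

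*Verification of (a) and (b).* On $\Omega$, the derivatives of $F-\psi-\chi\Phi$ of orders $0,\dots,r+1$ are bounded everywhere by $2^{r+2}\delta\le\tau$. Together with (8), this yields
$$\|\nabla^jF-\nabla^j\psi-\chi\nabla^j\Phi\|\le\tfrac\eta4\langle z\rangle^{(2-j)_+}\qquad(0\le j\le r+1).\tag{9}$$
The cases $j=0,1$ of (9), combined with (7), give (b).

For $j=2$, the matrix $\nu I+\chi\nabla^2\Phi$ is a convex combination of $\nu I$ and $\nu I+U(\nabla^2\tilde\varphi)U^T$. Both have their eigenvalues in $[\mu,L_1]$. Hence the eigenvalues of $\nabla^2F$ lie in $[\mu+\eta/4,\ L_1+3\eta/4]$. For $3\le j\le r+1$, (9) gives $\|\nabla^jF\|\le L_{j-1}+\eta/4$. This proves (a). ∎

## Appendix E. Proof of Theorem 2

**Part (a).** Let $f$ be one of the functions in the definition of $\mathcal C_p(K)$, with a minimizer $x^*$ of norm at most $R$. We first create slack in the constraints. Let $\bar\nu=(\mu+L_1)/2$ and $\delta\in(0,1)$, and put
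$$f'=(1-\delta)f+\tfrac{\delta\bar\nu}2\|\cdot\|^2.$$
Then $f'\in\mathcal F_d(\mu',L')$ with $\mu'>\mu\ge0$ and $L_j'<L_j$ for all $j$. It satisfies the hypothesis of Theorem 1 with $\nu'=(1-\delta)\nu+\delta\bar\nu$.

The minimizer $x'$ of $f'$ has $\|x'\|\le\|x^*\|$. Equality would force $x'$ to minimize $f$ as well, and then $x'=0$. Thus $\|x'\|<R$. Moreover,
$$G:=\inf_{V_K}f'-f'(x')\ge(1-\delta)\Big(\inf_{V_K}f-f^*\Big)-\frac{\delta\bar\nu R^2}2.$$

Choose $R_0>R$ with $\mu'(R_0-R)^2/2\ge G$, and apply Theorem 1 to $f'$. Part (b) of that theorem gives
$$\|\nabla F(Ux')\|\le\eta\langle R\rangle,\qquad F^*\le f'(x')+\eta\langle R\rangle^2.$$
Since $F$ is $\mu'$-strongly convex, its minimizer lies within $\eta\langle R\rangle/\mu'$ of $Ux'$. For small $\eta$, it follows that $F\in\mathcal F_n(\mu,L)$ and that its minimizer has norm at most $R$.

If $\|\hat z\|>R_0$, strong convexity gives $F(\hat z)-F^*\ge G$. Otherwise, Theorem 1(b) and $\nu'\ge0$ give
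$$F(\hat z)-F^*\ge f'(U^T\hat z)-f'(x')-2\eta\langle R_0\rangle^2\ge G-2L_1R_0\operatorname{dist}(U^T\hat z,V_K)-2\eta\langle R_0\rangle^2.$$
By (4), the expected contribution of the distance term tends to zero, uniformly over all methods. The worst-case error is at least the average over $F$, so $\liminf_n\mathcal E_n\ge G-2\eta\langle R_0\rangle^2$. Let $\eta\to0$, then let $\delta\to0$, and take the supremum over $f$.

**Part (b).** Let $\mathcal C'$ be the supremum defining $\mathcal C_1(K)$, restricted to $d\le K+1$. For an integer $M\ge1$, consider the following method, which starts from $W_0=\{0\}$.

1. For $k=0,\dots,K-1$, choose a $1/M$-net of $\{z\in W_k:\|z\|\le M\}$ with at most $(1+2M^2)^{\dim W_k}$ points. In one iteration, estimate the gradient at all these points by forward differences with step $2/(ML_1\sqrt n)$. Let $W_{k+1}$ be the span of $W_k$ and the estimates.
2. Evaluate $f$ on a net of the same kind for $W_K$, and return the best point.

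The dimensions and the sizes of the nets are bounded in terms of $M$ and $K$ only. This is therefore a $(K,Bn,B)$-method for some $B=B(M,K)$. Each gradient estimate has error at most $1/M$, so for $k<K$,
$$\operatorname{dist}(\nabla f(z),W_{k+1})\le(L_1+1)/M\qquad\text{for }z\in W_k,\ \|z\|\le M.\tag{10}$$

Suppose that for every $M$ the error exceeds $\mathcal C'+\delta$ on some function $f_M$ of the class, in some dimension. Let $z^*$ be a minimizer of $f_M$ with $\|z^*\|\le R$, and let $W_{K+1}$ be the whole space. Decompose
$$z^*=y_1+\dots+y_{K+1},\qquad y_t\in W_t\cap W_{t-1}^\perp.$$
Pass to a subsequence on which $\mathcal I=\{t:y_t\ne0\}$ is constant. This set is nonempty, because $z^*=0$ would give an error of at most $L_1/(2M^2)$. Let $O_M$ have the orthonormal columns $y_t/\|y_t\|$ for $t\in\mathcal I$. On $\mathbb R^{\mathcal I}$, define
$$h_M(x)=f_M(O_Mx)-f_M^*,\qquad V_k=\operatorname{span}\{e_t:t\in\mathcal I,\ t\le k\}.$$

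Each $h_M$ satisfies Assumption 1 and attains its minimum value $0$ in the ball of radius $R$. By the Arzelà–Ascoli theorem, a further subsequence converges locally in $C^r$ to a function $h$ with the same properties. By (10), $\partial_th=0$ on $V_k$ whenever $t>k+1$. Thus $h$ is a chain of order $1$, and some $\bar x\in V_K$ has $h(\bar x)<\mathcal C'+\delta/2$.

For large $M$, the final net contains a point within $1/M$ of $O_M\bar x$. In that neighborhood, $\|\nabla f_M\|\le L_1(\|\bar x\|+1+R)$. The error of the method is therefore at most $h_M(\bar x)+O(1/M)$, which is below $\mathcal C'+\delta$ for large $M$. This contradiction proves (b), with $\mathcal C'\le\mathcal C_1(K)$ in place of $\mathcal C_1(K)$.

Since $(Bn,B)$ is a budget of order $1$, part (a) now gives $\mathcal C_1(K)\le\mathcal C'+\delta$ for every $\delta>0$. Hence $\mathcal C'=\mathcal C_1(K)$, and the formula for the limit follows from (a) and (b). ∎

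## Appendix F. Proof of Corollary 4.1

**Part (a).** Apply Theorem 2(a) with $d=1$, $V_K=\{0\}$ and $f(x)=L_1(x-R)^2/2$. Returning the origin gives the matching upper bound.

In the lower bounds below, $V_k=\operatorname{span}(e_1,\dots,e_k)$ for $k\le K$.

**Part (b).** By Theorem 2, it suffices to bound $\mathcal C_1(K)$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and take the following finite version of Nesterov's quadratic [7]:
$$f(x)=\frac{L_1-\mu}8\Big[x_1^2+\sum_{i<d}(x_i-x_{i+1})^2+(1-\rho)x_d^2-2ax_1\Big]+\frac\mu2\|x\|^2.$$
It is a chain of order $1$ in $\mathcal F_d(\mu,L)$, and its minimizer is $x_i^*=a\rho^i$. Choose $a$ so that $\|x^*\|=R$. On $V_K$,
$$f-f^*\ge\frac\mu2\sum_{i>K}(x_i^*)^2=\frac{\mu R^2}2\cdot\frac{\rho^{2K}-\rho^{2d}}{1-\rho^{2d}}.$$
Letting $d\to\infty$ gives the lower bound.

Conversely, run the accelerated gradient method from the origin on any function in the definition of $\mathcal C_1(K)$. Its $K$th iterate lies in $V_K$ and has error at most $L_1R^2(1-\kappa^{-1/2})^K$ [7, Section 2.2].

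**Part (c), lower bound.** Put $d=K+1$ and $\nu=(\mu+L_1)/2$, and let
$$f(x)=\nu\Big(\tfrac12\|x\|^2-\tfrac R2x_1-c_0h(x)\Big),\qquad h(x)=\sum_{t=2}^{K+1}h_t(x_{t-1},x_t),$$
with $c_0\in(0,1]$ to be chosen. If $p\le r$, take $h_t(v,w)=\tanh^p(v)\tanh(w)$. If $p>r$, take
$$h_t(v,w)=\delta_{t-1}^{\,r+1}\,\vartheta(v/\delta_{t-1})\tanh(w/\delta_{t-1}),\qquad\delta_1=\tfrac R2,\quad\delta_t=\tfrac25c_0\delta_{t-1}^{\,r}.$$
Here $\vartheta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. In both cases, all derivatives of $h_t$ up to order $p$ vanish at $(0,0)$. Hence $f-\frac\nu2\|\cdot\|^2$ is a chain of order $p$.

The derivatives of $h_t$ of orders $2,\dots,r+1$ are bounded by a constant that depends only on $p$ and $r$. Each coordinate occurs in at most two terms, so by the Cauchy–Schwarz inequality the same is true of $h$. We can thus choose $c_0$, independently of $K$ and $R$, so that $f\in\mathcal F_d(\mu,L)$ and $c_0\nabla h$ is $\frac12$-Lipschitz.

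The minimizer $x^*$ is the fixed point of the contraction $x\mapsto\frac R2e_1+c_0\nabla h(x)$. This map preserves the nonnegative orthant, and $\nabla h(0)=0$. Therefore
$$x^*\ge0,\qquad\|x^*\|\le R\le1,\qquad x_1^*\ge R/2,\qquad x_t^*\ge c_0\,\partial_wh_t(x^*_{t-1},x^*_t).$$
On $[0,1]$ we have $\tanh v\ge v/2$ and $\tanh'v\ge2/5$.

If $p\le r$, it follows that $x_t^*\ge\frac25c_0(x^*_{t-1}/2)^p$. If $p>r$, induction gives $x_t^*\ge\delta_t$. Indeed, when $x^*_{t-1}\ge\delta_{t-1}$, either $x_t^*\ge\delta_{t-1}\ge\delta_t$, or the last displayed inequality gives $x_t^*\ge\frac25c_0\delta_{t-1}^{\,r}$.

In both cases $x_t^*\ge a_t$, where $a_1=R/2$ and $a_t=c_1a_{t-1}^s$ for a constant $c_1\in(0,1]$. Since $s\ge2$, we have $c_1a_t\ge(c_1a_{t-1})^s$. Thus $x^*_{K+1}\ge(c_1R/2)^{s^K}$. On $V_K$ the error is at least $\frac\mu2(x^*_{K+1})^2$, and Theorem 2(a) gives the lower bound.

**Part (c), upper bound.** Suppose that $\|z_k-x^*\|\le R_k$, starting from $z_0=0$ and the radius $R$. Evaluate $f$ at the $\binom{n+s}s\le q$ points $z_k+\sigma\beta$, where $\beta\in\mathbb N_0^n$ and $|\beta|\le s$.

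The forward difference quotient with multi-index $\beta\ne0$ is an average of $\partial^\beta f$ over points within $s\sigma$ of $z_k$. Since $s\le r$, its error tends to zero with $\sigma$, uniformly over the class. Let $\tilde g$ be the gradient of the resulting approximate Taylor polynomial of degree $s$. For small enough $\sigma$,
$$\|\tilde g(y)-\nabla f(y)\|\le L_sR_k^s\qquad\text{whenever }\|y-z_k\|\le R_k.$$

Let $z_{k+1}$ minimize $\|\tilde g\|$ on this ball. Comparing with $x^*$ gives $\|\nabla f(z_{k+1})\|\le2L_sR_k^s$. We may therefore take $R_{k+1}=C_1R_k^s$ with $C_1=\max\{1,2L_s/\mu\}$. Then $R_K\le(C_1R)^{s^K}$, and the final error is at most $L_1R_K^2/2$. ∎

## Appendix G. Proof of Corollary 4.2

Normalize $f(0)=0$, and let $x^T\nabla f(x)\ge-A$ with $A\ge0$. Choose $\nu\in(0,\eta/2]$ so small that $R_0=\varepsilon/(2\nu)$ satisfies $A/R_0\le\varepsilon/12$. Apply Theorem 1 to $f+\frac\nu2\|\cdot\|^2$, so that $\varphi=f$, with this $R_0$ and with an accuracy
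$$\eta'\le\min\Big\{\frac\nu2,\ \frac\varepsilon{12(1+R_0)}\Big\}.$$
The Lipschitz constants of $F$ are at most $L+\eta$. By Theorem 1(b), $F(0)\le\eta'$ and $F\ge f^*-\eta'$. Hence $F(0)-F^*\le\Delta+\eta$.

For $\|z\|\ge R_0$, the gradient estimate in Theorem 1(b) gives
$$\|\nabla F(z)\|\ge\frac{z^T\nabla F(z)}{\|z\|}\ge(\nu-\eta')\|z\|-\eta'-\frac A{\|z\|}\ge\frac\varepsilon2-\frac\varepsilon{12}-\frac\varepsilon{12}=\frac\varepsilon3.$$
For $\|z\|\le R_0$, it gives
$$\|\nabla F(z)\|\ge\|\nabla f(U^Tz)\|-\frac\varepsilon2-\frac\varepsilon{12}\ge\frac{5\varepsilon}{12}-L_1\operatorname{dist}(U^Tz,V_K).$$
Thus $\|\nabla F(\hat z)\|<\varepsilon/3$ forces
$$\frac{\operatorname{dist}(U^T\hat z,V_K)}{\|\hat z\|}>\frac{\varepsilon}{12L_1R_0}.$$
By (4) and Markov's inequality, the probability of this event tends to zero, uniformly over all methods. ∎
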